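\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lbar}{\overline{\mathcal{L}}_2}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\normf}[1]{\|#1\|_{L^2(\mu)}}

\title{A Short Proof, with Corrections, of the Estimation Rates for\\ the Perturbed Cosine Router in Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cosine router of a mixture of experts is often stabilized by adding constants to the norms in its denominator. The main theorem of \citet{source} says that, for strongly identifiable experts, the regression error of the perturbed model dominates a Voronoi loss between parameters, so that least squares recovers the parameters at polynomial rates. That theorem is false as printed. It overlooks two symmetries of the softmax, and we show that it still fails when both are removed. We prove a corrected theorem with the same exponents and rates, under a stronger independence condition. After the experts are centered at the true regression function, the proof consists of a short lemma of linear algebra and one compactness argument. It has no local and global parts and needs no separate identifiability result. We also prove the companion minimax bound for the unperturbed router in one paragraph, and improve it from $n^{-1/2}$ to a constant.
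\end{abstract}

\section{Introduction}

A mixture of experts (MoE) averages several predictors with weights that a router computes from the input \citep{jacobs}. The cosine router of \citet{chi} normalizes the input and each expert embedding before taking their inner product. \citet{source}, henceforth \emph{the source}, studied what this normalization does to least squares estimation, following the analysis of the linear router by \citet{nhr}. They state a dichotomy. The cosine router admits no polynomial rate of parameter estimation (their Theorem~2), whereas perturbing the two norms restores such rates (their Theorem~4, the main result).

Results of the second kind rest on inverse bounds, which control parameters by the function they generate. For ordinary mixtures, \citet{chen} introduced strong identifiability and the method of normalizing an expansion and passing to the limit; see also \citet{xlnguyen}. \citet{gvh} compared the distance between mixtures with the masses, means and second moments around the true atoms, and \citet{manole} introduced Voronoi losses. Recently, \citet[Lemmas~A.2 and~A.3]{le} derived a local inverse bound from an exact secant decomposition. Our compactness step uses these ideas. For softmax gates, \citet{demystifying} accounted for common translations of the gating parameters. \citet[Proposition~C.5]{zhang} then observed that replicating all experts in the same way defeats published inverse bounds for Gaussian MoE, and we reuse their construction. Finally, \citet{separation} obtained inverse bounds from test functions when the number of experts is known. Their argument concerns conditional Gaussian mixture densities rather than regression functions.

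\paragraph{Problem setting.}
A \emph{mixing measure} $G=\sum_i\exp(\beta_{0i})\delta_{(\beta_{1i},\eta_i)}$ is given by a nonempty finite list of atoms $(\beta_{0i},\beta_{1i},\eta_i)\in\R\times\R^{d_1}\times\R^{d_2}$. We write $\cG_k(\Theta)$ for the lists of at most $k$ atoms from a set $\Theta$. Throughout, we use the coordinates
\begin{equation}\label{eq:coordinates}
w_i:=\exp(\beta_{0i}),\qquad u_i:=\frac{\beta_{1i}}{\|\beta_{1i}\|+\tau_1},\qquad z:=\frac{x}{\|x\|+\tau_2}.
\end{equation}
For $\tau_1,\tau_2>0$ and an expert function $h$, the perturbed cosine router MoE is
\begin{equation}\label{eq:model}
g_G(x):=\frac{\sum_i w_ie^{u_i^\top z}\,h(x,\eta_i)}{\sum_i w_ie^{u_i^\top z}}.
\end{equation}
We call $w_ie^{u_i^\top z}$ the \emph{gate} of atom $i$. The cosine router MoE $f_G$ is the same expression with $\tau_1=\tau_2=0$ and $0/0:=0$. The data are $n$ independent pairs with $X_i\sim\mu$ and $Y_i=g_{G_*}(X_i)+\varepsilon_i$, or $Y_i=f_{G_*}(X_i)+\varepsilon_i$, where $\varepsilon_i\mid X_i\sim\mathcal N(0,\sigma^2)$. The true measure $G_*$ has $k_*$ atoms in $\Theta$, and its parameters carry a star.

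\paragraph{Least squares estimation.}
Fix $k\ge k_*$. We let $\widetilde G_n$ minimize $\sum_i(Y_i-g_G(X_i))^2$ over $\cG_k(\Theta)$, and define $\widehat G_n$ in the same way with $f_G$.

\paragraph{Universal assumptions.}
We keep the four assumptions of the source. (A.1) The set $\Theta$ is compact and the inputs are bounded. (A.2) The $\eta_j^*$ are distinct, and $h$ is bounded and Lipschitz in $\eta$, uniformly in $x$. (A.3) The last true bias $\beta^*_{0k_*}$ is zero. (A.4) Some $\beta^*_{1j}$ is nonzero. By (A.1), the weights $w_i$ are bounded above and away from zero.

\paragraph{Technical challenges.}
The quotient \eqref{eq:model} does not change when all gates are multiplied by a common function. Hence the terms in an expansion of $g_G-g_{G_*}$ are linearly dependent for every $h$. Step~3 of the source's proof treats them as independent, and this is where it breaks down. A correct proof has to determine which linear relations can occur.

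\paragraph{Main contributions.}
Table~\ref{tab:summary} compares our results with those of the source.

\textbf{1. Cosine router.} We prove the minimax bound of the source in a stronger form, using only the scale invariance of the router.

\textbf{2. Perturbed cosine router.} We disprove the printed main theorem and give a short proof of a corrected one. The key observation is that, once one true expert is fitted by at most one atom, a single linear relation survives. The source argues by contradiction twice, locally and globally, expands four different sums, and needs an identifiability proposition and a bracketing entropy theorem. We use one exact expansion, valid on the whole parameter space, one passage to the limit, and a union bound. No result of the source is used.

\begin{table}[ht]
\centering\small
\caption{The results of the source and their counterparts here.}\label{tab:summary}
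\begin{tabular}{lll}
\toprule
Result in the source & Status & Here\\
\midrule
Regression rates (Theorems 1 and 3) & proved as stated & Theorem~\ref{thm:regression}\\
Cosine lower bounds (Theorems 2 and 5) & strengthened & Theorem~\ref{thm:cosine}\\
Perturbed inverse bound (Theorem 4) & false as printed & Proposition~\ref{prop:counter}\\
 & proved in corrected form & Theorems~\ref{thm:main} and~\ref{thm:all}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.}
Sections~\ref{sec:cosine} and~\ref{sec:perturbed} state the results for the two routers, and Sections~\ref{sec:practical} and~\ref{sec:conclusion} discuss their consequences and limits. All proofs are in the appendices. The proof of the main inequality is Appendix~\ref{app:main}, which depends on no other appendix.

\paragraph{Notations.}
We set $[m]:=\{1,\dots,m\}$, write $\|\cdot\|$ for the Euclidean norm, and use $\alpha,\gamma$ for multi-indices. Constants in $\lesssim$ may depend on $G_*,\Theta,k,h,\mu,\sigma,\tau_1,\tau_2$, but not on $G$ or $n$. Functions of $x$ are linearly independent if no nontrivial finite combination of them vanishes $\mu$-almost everywhere. An \emph{exponential polynomial} is a finite linear combination of functions $z^\alpha e^{u^\top z}$ with $u\in\R^{d_1}$.

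\section{Cosine Router Mixture of Experts}\label{sec:cosine}

The regression function is equally easy to estimate under the two routers, so we treat them together.

\begin{theorem}\label{thm:regression}
Under their respective models, $\normf{f_{\widehat G_n}-f_{G_*}}$ and $\normf{g_{\widetilde G_n}-g_{G_*}}$ are both $\OP(\sqrt{\log(n)/n})$.
\end{theorem}

The proof is in Appendix~\ref{app:regression}. We now turn to the parameters.

\paragraph{Voronoi loss.}
The Voronoi cell $\cA_j=\cA_j(G)$ collects the indices $i$ for which $\omega_j^*:=(\beta^*_{1j},\eta^*_j)$ is the true atom nearest to $\omega_i:=(\beta_{1i},\eta_i)$. Ties go to the smallest $j$. Put $\Delta\beta_{1ij}:=\beta_{1i}-\beta^*_{1j}$ and $\Delta\eta_{ij}:=\eta_i-\eta_j^*$. The losses of the source have the form
\begin{equation}\label{eq:loss}
\sum_{j=1}^{k_*}\Big|\sum_{i\in\cA_j}w_i-w_j^*\Big|+\sum_{j=1}^{k_*}\sum_{i\in\cA_j}w_i\Big[\|\Delta\beta_{1ij}\|^{p_j}+\|\Delta\eta_{ij}\|^{p_j}\Big].
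\end{equation}
The choice $p_j=r$ gives $\cL_{1,r}(G,G_*)$, and the choice $p_j=\min\{|\cA_j|,2\}$ gives $\cL_2(G,G_*)$.

\begin{theorem}\label{thm:cosine}
Suppose that $(\beta^*_{0j},t\beta^*_{1j},\eta^*_j)\in\Theta$ for some $j$ with $\beta_{1j}^*\ne0$ and some positive $t\neq1$. For every $r\ge1$ there is $c>0$ such that, for all $n$,
\[
\inf_{\overline G_n\in\cG_k(\Theta)}\ \sup_{G\in\cG_k(\Theta)\setminus\cG_{k_*-1}(\Theta)}\E_{f_G}\big[\cL_{1,r}(\overline G_n,G)\big]\ge c,
\]
where the infimum runs over all estimators.
\end{theorem}

The proof is in Appendix~\ref{app:cosine}. The source has $n^{-1/2}$ on the right, and its proof tacitly uses the same condition on $\Theta$, with $t=1+1/n$.

\section{Perturbed Cosine Router Mixture of Experts}\label{sec:perturbed}

For $\tau_1>0$, the map $\beta_1\mapsto u$ is a bijection from $\R^{d_1}$ onto the open unit ball. Its inverse
\begin{equation}\label{eq:inverse}
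\beta_1=\frac{\tau_1u}{1-\|u\|}
\end{equation}
is Lipschitz on every smaller concentric ball. This is the only use we make of the perturbation in the main proof.

Let $h(x,\cdot)$ be twice differentiable on an open set $\Omega$ containing all admissible $\eta$. For $\theta=(u,\eta)$, let $H(\theta)$ be the function $x\mapsto e^{u^\top z}h(x,\eta)$. Its derivatives of order at most two are
\begin{equation}\label{eq:family}
\partial_u^\alpha\partial_\eta^\gamma H(\theta)=z^\alpha e^{u^\top z}\,\partial^\gamma_\eta h(x,\eta),\qquad|\alpha|+|\gamma|\le2.
\end{equation}

\begin{definition}[Strong and joint identifiability]\label{def:ident}
The expert function $h$ is \emph{strongly identifiable} if the functions \eqref{eq:family}, taken at any finitely many points $\theta_i$ with $\|u_i\|<1$ and distinct $\eta_i$, are linearly independent. It is \emph{jointly identifiable} if this holds at any finitely many distinct points $\theta_i\in\R^{d_1}\times\Omega$.
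\end{definition}

The first notion is Definition~1 of the source, written in the coordinate $u$. By the chain rule the two forms agree where $\beta_1\ne0$; at $\beta_1=0$ the map $\beta_1\mapsto u$ has no second derivative. The second notion is the classical condition of \citet{chen} for the kernel $H$ on $\R^{d_1}\times\Omega$.

\paragraph{Example.}
If $\mu$ has a Lebesgue density and $a\neq0$ is fixed, then $h(x,\eta)=\mathrm{sigmoid}(a^\top x+\eta)$ is jointly identifiable in every dimension (Appendix~\ref{app:example}).

\medskip
Theorem~4 of the source asserts that, for strongly identifiable $h$,
\begin{equation}\label{eq:printed}
\normf{g_G-g_{G_*}}\gtrsim\cL_2(G,G_*)
\end{equation}
for all $G\in\cG_k(\Theta)$. To see what goes wrong, call the substitution $(w_i,u_i)\mapsto(\kappa w_i,u_i+\xi)$, with $\kappa>0$ and $\xi\in\R^{d_1}$ common to all atoms, a \emph{shift}. It changes neither the experts nor the routing probabilities. When the new $u_i$ lie in the open unit ball, it produces a mixing measure through \eqref{eq:inverse}, whose atoms need not lie in $\Theta$. Define
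\[
\Lbar(G,G_*):=\inf\{\cL_2(G',G_*):\ G'\text{ is a mixing measure obtained from $G$ by a shift}\}.
\]

\begin{proposition}\label{prop:counter}
There is $G\in\cG_k(\Theta)$ with $g_G=g_{G_*}$ and
\begin{enumerate}
\item[(a)] $\cL_2(G,G_*)>0$, for every $h$, if the true atoms are interior to $\Theta$;
\item[(b)] $\Lbar(G,G_*)>0$, for every $h$, if the true atoms are interior to $\Theta$ and $k\ge2k_*$;
\item[(c)] $\Lbar(G,G_*)>0$, for a certain strongly identifiable $h$ and a model satisfying (A.1)--(A.4) with $k_*=4$ and any $k\ge4$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:counter}; part (b) is the construction of \citet{zhang}. Thus three changes are unavoidable: shifts must be factored out, replication of all experts must be excluded, and the hypothesis must be strengthened. For the second change, let the \emph{expert cell} $\cI_j$ collect the indices $i$ for which $\eta_j^*$ is the true expert parameter nearest to $\eta_i$, with ties broken as before. Shifts do not affect these cells.

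\begin{theorem}[Main theorem]\label{thm:main}
Let $h$ be jointly identifiable and $k\ge k_*$. Then
\begin{equation}\label{eq:main}
\normf{g_G-g_{G_*}}\gtrsim\Lbar(G,G_*)
\end{equation}
for every $G\in\cG_k(\Theta)$ that has an expert cell $\cI_s$ with at most one element. If $\cI_s=\{i\}$ and $(\beta_{0i},\beta_{1i})=(\beta^*_{0s},\beta^*_{1s})$, then \eqref{eq:printed} itself holds.

In particular, if $k<2k_*$, then \eqref{eq:main} holds on all of $\cG_k(\Theta)$, and $\Lbar(\widetilde G_n,G_*)=\OP(\sqrt{\log(n)/n})$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We record two consequences.

\textbf{(i) Parameter estimation rates.} Let $k<2k_*$. After a shift, a true atom fitted by one atom is estimated at the rate $\OP((\log(n)/n)^{1/2})$, and one fitted by several atoms at the rate $\OP((\log(n)/n)^{1/4})$. These are the rates announced in the source. By Proposition~\ref{prop:counter}(b), the range of $k$ for which \eqref{eq:main} holds on the whole class cannot be enlarged.

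\textbf{(ii) Expert estimation rates.} Shifts do not move the $\eta_i$, so by (A.2) the expert functions converge uniformly in $x$ at the same rates. Appendix~\ref{app:additional} extends the expert rates to every $k$, provided the independence in \eqref{eq:family} holds for all $\alpha$.

\section{Practical Implications}\label{sec:practical}

\textbf{1. What the perturbation does.} It makes the length of an embedding visible in its gate. The lower bound for the cosine router arises solely because this length is invisible. The two models in its proof have the same experts and routing probabilities, so the bound does not show that either is hard to learn.

\textbf{2. What to compare.} Fitted router parameters should be compared only up to shifts. When $k\ge2k_*$, even this is not enough, and one should compare the total routing probability of each expert cell.

\section{Conclusion}\label{sec:conclusion}

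The lower bound for the cosine router follows from scale invariance. The inverse bound for the perturbed router follows from one linear identity and compactness, once its statement is corrected.

Two limitations remain. First, joint identifiability is stronger than the printed hypothesis. We have shown that the printed one is insufficient, but not that ours is the weakest replacement. Second, for $d_1\ge2$, ridge experts $\phi(a^\top x+b)$ with trainable $a$ satisfy neither condition, although the source lists several of them as examples. Indeed, $z$ is parallel to $x$, so $\partial_{u^{(1)}}\partial_{a^{(2)}}H=\partial_{u^{(2)}}\partial_{a^{(1)}}H$. Such experts need a separate argument.

\appendix

\section{Additional Results}\label{app:additional}

Replication does not change the experts or the total routing probability of a cell. The next result bounds these quantities with no restriction on $k$ or on the cells. Let $\pi_i(x)$ be the gate of atom $i$ divided by the sum of all gates.

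\begin{theorem}\label{thm:all}
Suppose that the functions $z^\alpha e^{u^\top z}\partial_\eta^\gamma h(x,\eta)$, indexed by $(u,\eta)\in\R^{d_1}\times\Omega$, $|\gamma|\le2$ and arbitrary $\alpha$, are linearly independent. Then, for every $k\ge k_*$ and every $G\in\cG_k(\Theta)$,
\[
\sum_{j=1}^{k_*}\sup_x\Big|\sum_{i\in\cI_j}\pi_i(x)-\pi_j^*(x)\Big|+\sum_{j=1}^{k_*}\sum_{i\in\cI_j}w_i\|\Delta\eta_{ij}\|^{\min\{|\cI_j|,2\}}\lesssim\normf{g_G-g_{G_*}}.
\]
For $G=\widetilde G_n$, the left side is therefore $\OP(\sqrt{\log(n)/n})$.
\end{theorem}

The proof is in Appendix~\ref{app:all}. The example of Section~\ref{sec:perturbed} satisfies this hypothesis as well.

\section{Proof of Results for Cosine Router MoE}

\subsection{Proof of Theorem~\ref{thm:regression}}\label{app:regression}

We use the standard finite net argument \citep[see][for the general theory]{vdg}. It is the same for both routers, so we write it for $g_G$. Let $|h|\le M$. For each number of atoms, $g_G(x)$ is Lipschitz in the bounded parameters $(\beta_{0i},u_i,\eta_i)_i$, uniformly in $x$. Hence the class $\{g_G-g_{G_*}:G\in\cG_k(\Theta)\}$ contains a $1/n$-net $\mathcal F_n$ for the supremum norm with $\log|\mathcal F_n|\lesssim\log n$, for $n\ge2$.

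For $\delta$ in this class, the excess squared error is $Z(\delta):=\sum_{i=1}^n[\delta(X_i)^2-2\varepsilon_i\delta(X_i)]$. Choose $c>0$ with $e^{-y/(8\sigma^2)}\le1-cy$ on $[0,4M^2]$. Integrating out the noise gives
\[
\E e^{-Z(\delta)/(4\sigma^2)}=\Big(\E e^{-\delta(X_1)^2/(8\sigma^2)}\Big)^n\le e^{-cn\normf{\delta}^2}.
\]
By Markov's inequality and a union bound, with probability at least $1-1/n$,
\[
cn\normf{\delta}^2\le Z(\delta)/(4\sigma^2)+\log(n|\mathcal F_n|)\qquad\text{for all }\delta\in\mathcal F_n.
\]
Take $\delta\in\mathcal F_n$ within $1/n$ of $g_{\widetilde G_n}-g_{G_*}$. Since $Z(g_{\widetilde G_n}-g_{G_*})\le0$, we have $Z(\delta)\le4M+\frac2n\sum_i|\varepsilon_i|=\OP(1)$. Thus $\normf{\delta}^2=\OP(\log(n)/n)$, and the triangle inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cosine}}\label{app:cosine}

Let $G_t$ be $G_*$ with $\beta_{1j}^*$ replaced by $t\beta_{1j}^*$. Then $f_{G_t}=f_{G_*}$, so the two measures give the data the same law. Let $2\rho>0$ be the distance from $\omega_j^*$ to the support of $G_t$, and let $\underline w>0$ be the least weight allowed by $\Theta$. Consider any $G\in\cG_k(\Theta)$. If $\cA_j(G)$ is empty, then $\cL_{1,r}(G,G_*)\ge\underline w$. Otherwise, an atom in that cell is at distance at least $\rho$ either from $\omega_j^*$ or from the whole support of $G_t$. In every case,
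\[
\cL_{1,r}(G,G_*)+\cL_{1,r}(G,G_t)\ge\underline w\min\{1,(\rho/2)^r\}.
\]
Put $G=\overline G_n$ and take expectations under the common law. One of the two risks is at least half of the right side. \qed

\section{Proof of Results for Perturbed Cosine Router MoE}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Center the expert at the true regression function by setting
\[
K(\theta):=e^{u^\top z}\big(h(x,\eta)-g_{G_*}(x)\big),\qquad\theta=(u,\eta)\in\R^{d_1}\times\Omega.
\]
By \eqref{eq:model},
\begin{equation}\label{eq:linear}
\sum_iw_iK(\theta_i)=\Big(\sum_iw_ie^{u_i^\top z}\Big)(g_G-g_{G_*}),\qquad\text{and in particular}\qquad\sum_jw_j^*K(\theta_j^*)=0.
\end{equation}
The first identity remains true after any shift of the $(w_i,u_i)$, even one that leaves the unit ball.

\begin{lemma}\label{lem:relation}
Let $h$ be jointly identifiable and $s\in[k_*]$. Suppose that a finite combination $\sum\lambda_{\theta\alpha\gamma}\,\partial_u^\alpha\partial_\eta^\gamma K(\theta)$, with $|\alpha|+|\gamma|\le2$, vanishes almost everywhere. Suppose also that it has no term with $(\gamma,\eta)=(0,\eta_s^*)$, except possibly $K(\theta_s^*)$. Then its coefficients are a scalar multiple of those of $\sum_jw_j^*K(\theta_j^*)$.
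\end{lemma}

\begin{proof}
Subtract a multiple of $\sum_jw_j^*K(\theta_j^*)$ to remove the term $K(\theta_s^*)$. We show that all coefficients are now zero. The relation reads $S=Pg_{G_*}$, where $S:=\sum\lambda_{\theta\alpha\gamma}\partial_u^\alpha\partial_\eta^\gamma H(\theta)$ and $P:=\sum\lambda_{\theta\alpha0}z^\alpha e^{u^\top z}$. Clearing the denominator of $g_{G_*}$ gives
\[
\sum_jw_j^*e^{(u_j^*)^\top z}\,S=\sum_jw_j^*e^{(u_j^*)^\top z}\,P\,h(x,\eta_j^*).
\]
Both sides are combinations of the functions \eqref{eq:family}, because multiplication by an exponential changes only $u$. The left side has no term with $(\gamma,\eta)=(0,\eta_s^*)$. On the right side, these terms make up $w_s^*e^{(u_s^*)^\top z}P\,h(x,\eta_s^*)$. Joint identifiability gives $P=0$. Hence $S=0$, and so every $\lambda_{\theta\alpha\gamma}$ is zero.
\end{proof}

\paragraph{Step 1: An exact expansion.}
Let $|\cI_s|\le1$. Rescale the weights so that $\sum_iw_i=\sum_jw_j^*$. If $\cI_s$ contains an atom, translate all the $u_i$ so that this atom has $u_i=u_s^*$. From now on, $(w_i,u_i)$ denote the shifted values. We have $\|u_i\|\le3$, and the $w_i$ remain bounded above and away from zero.

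For $i\in\cI_j$, write $\theta_i=\theta_j^*+t_iv_i$ with $t_i\ge0$ and $\|v_i\|=1$. If $t_i=0$, choose $v_i$ with zero $u$-component. Define
\begin{equation}\label{eq:secant}
R_j(t,v):=\begin{cases}t^{-2}\big[K(\theta_j^*+tv)-K(\theta_j^*)-t\,v^\top\nabla K(\theta_j^*)\big],&t>0,\\[3pt] \frac12v^\top\nabla^2K(\theta_j^*)\,v,&t=0.\end{cases}
\end{equation}
For each $x$, this is continuous in $(t,v)$, since $K$ is twice differentiable. Subtracting the two identities in \eqref{eq:linear}, we obtain
\begin{equation}\label{eq:expansion}
\Big(\sum_iw_ie^{u_i^\top z}\Big)(g_G-g_{G_*})=\sum_j\Big[a_jK(\theta_j^*)+b_j^\top\nabla K(\theta_j^*)+\sum_{i\in\cI_j}c_iR_j(t_i,v_i)\Big],
\end{equation}
where
\[
a_j:=\sum_{i\in\cI_j}w_i-w_j^*,\qquad b_j:=\sum_{i\in\cI_j}w_it_iv_i,\qquad c_i:=w_it_i^2\ge0.
\]
Note that $\sum_ja_j=0$. Put $N:=\sum_j(|a_j|+\|b_j\|)+\sum_ic_i$.

\paragraph{Step 2: The coefficients control the loss.}
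We claim that $\Lbar(G,G_*)\lesssim N$. The loss is bounded on $\cG_k(\Theta)$, so we may assume that $N$ is below a small constant. Since $t_i\lesssim\sqrt N$, all the $u_i$ then lie in a fixed ball about the origin of radius less than one. By \eqref{eq:inverse}, the shifted atoms form a mixing measure $G'$ with $\|\Delta\beta_{1ij}\|+\|\Delta\eta_{ij}\|\lesssim t_i$ for $i\in\cI_j$. In particular, $\cA_j(G')=\cI_j$. Now compare with \eqref{eq:loss}. The mass terms are the $|a_j|$. An atom alone in its cell contributes $\lesssim w_it_i=\|b_j\|$, and any other atom contributes $\lesssim w_it_i^2=c_i$. Hence $\cL_2(G',G_*)\lesssim N$.

\paragraph{Step 3: The regression error controls the coefficients.}
Suppose that $N\lesssim\normf{g_G-g_{G_*}}$ fails. Then $(g_G-g_{G_*})/N\to0$ in $L^2(\mu)$ along a sequence of measures with $N>0$. Pass to a subsequence along which this convergence holds almost everywhere, the cells and $s$ are fixed, and
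\[
(a,b,c)/N\to(\bar a,\bar b,\bar c)\ne0,\qquad(t_i,v_i,\theta_i)\to(\bar t_i,\bar v_i,\bar\theta_i).
\]
Dividing \eqref{eq:expansion} by $N$ and taking the limit gives, almost everywhere,
\begin{equation}\label{eq:limit}
\sum_j\Big[\bar a_jK(\theta_j^*)+\bar b_j^\top\nabla K(\theta_j^*)+\sum_{i\in\cI_j}\bar c_iR_j(\bar t_i,\bar v_i)\Big]=0.
\end{equation}
By \eqref{eq:secant}, this is a relation among derivatives of $K$ of order at most two. For $i\in\cI_j$, the point $\eta_j^*$ is still a nearest true parameter to $\bar\eta_i$, so $\bar\eta_i\ne\eta_\ell^*$ for $\ell\ne j$. Consequently, $\bar\theta_i$ is a true atom only if $\bar t_i=0$, and terms with $\eta=\eta_s^*$ come only from $j=s$. For $j=s$, the vectors $\bar b_s$ and $\bar v_i$ have zero $u$-component, so the only term with $(\gamma,\eta)=(0,\eta_s^*)$ is $K(\theta_s^*)$.

By Lemma~\ref{lem:relation}, the coefficients of \eqref{eq:limit} are a multiple of those of $\sum_jw_j^*K(\theta_j^*)$. Look at the coefficient of $K(\theta)$ at a point $\theta$ that is not a true atom, and at the sum of the coefficients of all unmixed second derivatives. These give
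\begin{equation}\label{eq:positive}
\sum_{i:\,\bar\theta_i=\theta}\frac{\bar c_i}{\bar t_i^{\,2}}=0\qquad\text{and}\qquad\frac12\sum_{i:\,\bar t_i=0}\bar c_i=0.
\end{equation}
As every $\bar c_i\ge0$, we get $\bar c=0$. It follows that $\bar b=0$ and that $\bar a$ is a multiple of $(w_j^*)_j$. Finally, $\sum_j\bar a_j=0$ forces $\bar a=0$, a contradiction. Together with Step~2, this proves \eqref{eq:main}.

\medskip
If the atom in $\cI_s$ already has the true router parameters, run the same argument with no shift. The identity $a_s=0$ replaces $\sum_ja_j=0$, and $G'=G$ in Step~2, which gives \eqref{eq:printed}. If $k<2k_*$, one of the $k_*$ disjoint cells always has at most one element, and Theorem~\ref{thm:regression} gives the stated rate. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

We repeat the preceding argument, but expand only the expert and keep the gates as coefficients.

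\paragraph{Step 1: An exact expansion.}
Denote the gates by $e_i$ and $e_j^*$, and their sums by $D$ and $D_*$. We regard them as functions of $z\in\R^{d_1}$. For $i\in\cI_j$, write $\eta_i=\eta_j^*+t_iv_i$ with $t_i\ge0$ and $\|v_i\|=1$. Define $R_j$ by \eqref{eq:secant}, with $h(x,\cdot)$ and $\eta_j^*$ in place of $K$ and $\theta_j^*$. Then
\begin{equation}\label{eq:expansion2}
DD_*(g_G-g_{G_*})=\sum_j\Big[a_jh(x,\eta_j^*)+b_j^\top\nabla_\eta h(x,\eta_j^*)+\sum_{i\in\cI_j}c_iR_j(t_i,v_i)\Big],
\end{equation}
where now
\[
a_j:=D_*\sum_{i\in\cI_j}e_i-De_j^*,\qquad b_j:=D_*\sum_{i\in\cI_j}e_it_iv_i,\qquad c_i:=D_*e_it_i^2\ge0.
\]
Each scalar coefficient $f$ is a combination of exponentials $e^{\xi_\ell^\top z}$, $\ell\in[m]$, where $m=kk_*$ and the $\xi_\ell$ list the vectors $u_i+u_j^*$, padded with zeros. For $q\in[d_1]$ and $0\le p<m$, let $y_{q,p}$ solve $\prod_\ell(\frac{d}{dt}-\xi_\ell^{(q)})y=0$ with $y^{(p')}(0)=\mathbf 1\{p'=p\}$ for $0\le p'<m$. By uniqueness of solutions, $\exp(\xi_\ell^{(q)}t)=\sum_p(\xi_\ell^{(q)})^py_{q,p}(t)$. Multiplying over $q$ and using linearity, we get
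\begin{equation}\label{eq:jet}
f(z)=\sum_{\alpha\in\{0,\dots,m-1\}^{d_1}}\partial^\alpha f(0)\prod_{q=1}^{d_1}y_{q,\alpha_q}(z^{(q)}).
\end{equation}
The $y_{q,p}(t)$ are exponential polynomials in $t$, and they are jointly continuous in $t$ and the bounded vectors $\xi_\ell$. Let $N$ be the sum of $|\partial^\alpha f(0)|$ over all $\alpha$ in \eqref{eq:jet} and all scalar coefficients $f$.

\paragraph{Step 2: The coefficients control the loss.}
By \eqref{eq:jet}, each coefficient is $\mathcal O(N)$ on the unit ball, where $D$ and $D_*$ are bounded above and away from zero. We have $\sum_{i\in\cI_j}\pi_i-\pi_j^*=a_j/(DD_*)$ and $c_i(0)=D_*(0)w_it_i^2$. If $\cI_j=\{i\}$, then also $\|b_j(0)\|=D_*(0)w_it_i$. Hence the left side in the theorem is $\lesssim N$.

\paragraph{Step 3: The regression error controls the coefficients.}
Suppose that $(g_G-g_{G_*})/N\to0$ in $L^2(\mu)$ along a sequence with $N>0$. Pass to a subsequence along which this holds almost everywhere, the cells are fixed, and all of $t_i$, $v_i$, $\xi_\ell$ and $\partial^\alpha f(0)/N$ converge. By \eqref{eq:jet}, $(a,b,c)/N$ converges pointwise to exponential polynomials $(\bar a,\bar b,\bar c)$ with $\bar c_i\ge0$. They are not all zero, since their derivatives at the origin include the limits of the $\partial^\alpha f(0)/N$.

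The limit of \eqref{eq:expansion2} divided by $N$ is a vanishing combination of the functions $\partial_\eta^\gamma h(x,\eta)$, with exponential polynomials as coefficients. By hypothesis, the total coefficient of each of these functions is zero. As before, this gives \eqref{eq:positive}, with $\eta$ in place of $\theta$. Hence $\bar c=0$, and then $\bar a=0$ and $\bar b=0$, a contradiction. The rate follows from Theorem~\ref{thm:regression}. \qed

\section{Auxiliary Results}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

We first note that $\Lbar(G,G_*)=0$ implies
\begin{equation}\label{eq:necessary}
u_i-u_{i'}=u_j^*-u_{j'}^*\qquad\text{whenever }\eta_i=\eta_j^*\text{ and }\eta_{i'}=\eta_{j'}^*.
\end{equation}
Indeed, along shifts whose loss tends to zero, the total mass tends to that of $G_*$. The weights therefore stay away from zero, and every atom approaches the support of $G_*$. Shifts preserve $\eta_i$ and $u_i-u_{i'}$, and the $\eta_j^*$ are distinct, so \eqref{eq:necessary} follows.

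\paragraph{Part (a).}
Add a small $\xi\ne0$ to every $u_j^*$. This keeps $g_{G_*}$ and all biases, including the one fixed by (A.3), but changes every $\beta_{1j}^*$.

\paragraph{Part (b).}
Replace each true atom by two copies with the same weight $w_j^*$ and expert $\eta_j^*$, and with $u=u_j^*\pm\xi$ for a small $\xi\ne0$. The numerator and denominator of \eqref{eq:model} are both multiplied by $2\cosh(\xi^\top z)$. The two copies of an atom violate \eqref{eq:necessary}.

\paragraph{Part (c).}
Let $d_1=d_2=1$, let $\mu$ be uniform on $[-1,1]$, and set
\[
h(x,\eta)=h_\eta:=\frac1{\eta e^z-1},\qquad\eta\in\Omega:=(3,\infty).
\]
Since $|z|<1$, this function is bounded and Lipschitz in $\eta$, uniformly in $x$.

To check strong identifiability, suppose that $\sum_{i,\gamma}p_{i\gamma}(z)e^{u_iz}\partial_\eta^\gamma h_{\eta_i}=0$ almost everywhere, with polynomials $p_{i\gamma}$ and distinct $\eta_i$. The left side is meromorphic in $z$ and vanishes on an interval, so it vanishes identically. The function $\partial_\eta^\gamma h_{\eta_i}$ has a pole of order $\gamma+1$ at each of the infinitely many solutions of $\eta_ie^z=1$, where the other experts are holomorphic. If $\gamma$ were the largest index with $p_{i\gamma}\ne0$, then $p_{i\gamma}$ would vanish at all of these points, which is impossible. So every $p_{i\gamma}$ is zero.

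Now define two mixing measures by their gates:
\[
\begin{array}{c|cccc}
\eta&4&5&6&7\\\hline
G_*&4e^{z/2}&2e^{-z/2}&6e^{z/2}&1\\
G&e^{-z/2}&10e^{z/2}&e^{-z/2}&1
\end{array}
\]
Here $u=\pm1/2$ corresponds to $\beta_1=\pm\tau_1$. Let $\Theta\subset\R^2\times\Omega$ be a compact box with all these atoms in its interior. Both measures satisfy (A.1)--(A.4), and both have denominator $10e^{z/2}+2e^{-z/2}+1$. Since $\eta e^{z/2}h_\eta=e^{-z/2}(h_\eta+1)$, both have numerator
\[
e^{-z/2}(h_4+2h_5+h_6+2)+h_7.
\]
Thus $g_G=g_{G_*}$. However, $u_1-u_2=-1$ and $u_1^*-u_2^*=1$, which violates \eqref{eq:necessary}. \qed

\medskip
In this example every expert cell is a singleton, and the last atom has $\beta_0=\beta_1=0$ in both measures. So fixing a reference atom does not rescue the printed theorem.

The printed hypothesis does not identify the experts either. The function $1/(\eta e^z+1)$ is strongly identifiable by the same argument. Take four atoms, with gates $4e^{z/2}$ and $e^{-z/2}$ at $\eta=4$, and gates $6e^{z/2}$ and $e^{-z/2}$ at $\eta=6$. Their regression function is $2/(10e^z+2)$, which is the single expert with $\eta=5$.

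\subsection{Verification of the Example}\label{app:example}

We verify the hypothesis of Theorem~\ref{thm:all}, which implies joint identifiability. Let $\phi$ be the sigmoid, and suppose that
\[
\sum_i\sum_{\gamma=0}^2P_{i\gamma}(z)\,\phi^{(\gamma)}(a^\top x+\eta_i)=0
\]
on a set of positive Lebesgue measure, with exponential polynomials $P_{i\gamma}$ and distinct $\eta_i$. By polar coordinates, there is a set of unit vectors $v$ of positive measure, with $a^\top v\ne0$, for each of which the identity holds at $x=tv$ for a set of $t>0$ of positive measure.

Fix such a $v$. On this ray $z=tv/(t+\tau_2)$, so the left side is meromorphic in $t\in\mathbb C\setminus\{-\tau_2\}$ and vanishes identically. The factor $\phi^{(\gamma)}(t\,a^\top v+\eta_i)$ has poles of order $\gamma+1$ at
\[
t_\ell=\frac{(2\ell+1)\pi\sqrt{-1}-\eta_i}{a^\top v},\qquad\ell\in\mathbb Z,
\]
where the other experts are holomorphic. For $\gamma=2,1,0$ in turn, the entire function $y\mapsto P_{i\gamma}(yv)$ must therefore vanish at the points $t_\ell/(t_\ell+\tau_2)$. These accumulate at $1$, so the function is zero.

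Thus each analytic function $P_{i\gamma}$ vanishes on a cone of positive measure, and hence everywhere. The functions $z^\alpha e^{u^\top z}$ are linearly independent on $\R^{d_1}$, so all coefficients are zero. \qed

\end{document}
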